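# Symmetry Breaking and Exact Dynamical Exponents in Non-Abelian Monitored Hydrodynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear fluctuating hydrodynamics on a one-dimensional lattice, for $k$ flavors of real $n$-component charge at neutrality, monitored through their $O(n)$-invariant products. For $k=1$ the monitored quantity is the squared density, and a strongly coupled fixed point with dynamical exponent $1<z<2$ has been predicted. We define $z$ through the conditional variance of the charge in a region, given the past record in a window of comparable width. For every $n$, $k$ and monitoring rate we prove a dichotomy. Either a record of diffusive duration leaves a finite uncertainty at every large scale, or the conditional ensemble breaks the $O(n)$ symmetry spontaneously. In the second case $z=1$ for $n=1$, and $z=3/2$ for all $n\ge2$. This ordered phase occurs at strong monitoring, and at every nonzero rate if $k$ is large enough. Thus, in this model, particle-hole symmetry cannot produce an exponent between $1$ and $2$, while a continuous symmetry can be broken in $1+1$ dimensions and then gives exactly $3/2$. Which alternative holds for a single flavor at weak monitoring remains open.

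## I. Introduction

An observer who monitors a conserved density can infer its long-wavelength fluctuations much faster than they diffuse. This was first understood in monitored quantum circuits with a $U(1)$ symmetry [1,2]. It was later recognized as a property of classical fluctuating hydrodynamics [3–5]. When the density itself is measured, the hydrodynamic inference problem is Gaussian, and the conditional ensemble has dynamical exponent $z=1$.

The problem is harder when a non-Abelian symmetry allows only invariants of the charge to be measured. Gopalakrishnan, McCulloch and Vasseur [3] considered monitoring $\rho^2$, either for a scalar charge with particle-hole symmetry, $U(1)\rtimes\mathbb Z_2$, or for a vector charge. This perturbation is relevant in one dimension. They proposed that it leads to a strongly coupled fixed point with $1<z<2$, and gave the mean-field estimate $z=3/2$. Their simulations of a three-state lattice gas gave $1/z\approx0.57$. They left the nature of the fixed point open. Related questions for $SU(2)$ quantum circuits have been studied numerically [6] and by a replica expansion at large loop fugacity [7].

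Here we determine which exponents the hydrodynamic model can have, without replicas or expansions. We show that sufficiently accurate inference at a single length scale forces long-range order in the conditional ensemble. The exponent then depends only on whether the broken group is discrete or continuous. For $O(1)=\mathbb Z_2$ it is $z=1$. For $O(n)$ with $n\geq2$ it is $z=3/2$. We prove that the ordered phase exists at strong monitoring and, with enough flavors of charge, at arbitrarily weak monitoring.

Reconstructing a vector field from local invariants is a form of group synchronization. With independent noise on the edges of a grid, continuous groups can be synchronized in three dimensions [8,9], but $SO(2)$ cannot be synchronized in two [8]. Our spacetime is two-dimensional. Order survives because a conserved density on scale $\ell$ serves as a reference frame for a time $\ell^2$. Slow auxiliary modes are known to evade the Mermin–Wagner theorem [10] in other settings [11–13]. Our proofs borrow the alignment of overlapping patches from distance geometry [14], multiscale synchronization from Ref. [8], and a moment method for Gaussian functionals from Nourdin and Nualart [15].

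Section II defines the model and states the results. Section III bounds the conditional variance from below. Section IV constructs a matching estimator, and Sec. V completes the proofs. Two technical lemmas are proved in the appendices.

## II. Setup

### A. Dynamics and monitoring

On $\mathbb Z$, let $\nabla f_x=f_{x+1}-f_x$, let $\nabla^*$ be its adjoint, and let $\Delta=-\nabla^*\nabla$. The density $\rho_x(t)$ is a real $n\times k$ matrix whose columns $\rho^1_x,\dots,\rho^k_x$ are the flavors. The density and the measurement record $\mathbf m$ obey

$$d\rho=\Delta\rho\,dt+\sqrt2\,\nabla^*dB,\qquad d\mathbf m_x=\sqrt\gamma\,\rho_x^{\mathsf T}\rho_x\,dt+dW_x. \tag{1}$$

All entries of $B_x$ and $W_x$ are independent standard Brownian motions. We take the stationary solution. Its entries are independent centered Gaussian fields with covariance $p_{|t-t'|}(x-y)$, where $p_t$ is the kernel of $e^{t\Delta}$. For $k=1$, Eq. (1) is the lattice version of the non-Abelian theory of Ref. [3].

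For finitely supported $f$, write $\rho(f,t)=\sum_xf_x\rho_x^1(t)$. Then

$$\|\rho(f,t)\|_2\le C\|f\|,\qquad\|\rho(f,t)-\rho(f,t')\|_2\le C\|\nabla f\|\,|t-t'|^{1/2}. \tag{2}$$

Here $\|\cdot\|_p$ is the $L^p$ norm of a random variable and $\|f\|$ is the $\ell^2$ norm. We often use hypercontractivity: all $L^p$ norms of a Gaussian polynomial of bounded degree are comparable.

### B. Conditional variance and dynamical exponent

The charge at scale $\ell$ is

$$q_\ell(\phi,t)=\ell^{-1/2}\sum_x\phi(x/\ell)\,\rho^1_x(t).$$

Its direction is invisible to the observer, so we study its squared length. Fix any $\Lambda\ge2$ and define

$$v_\phi(\ell,T)=\mathbb E\operatorname{Var}\Big(|q_\ell(\phi,0)|^2\ \Big|\ d\mathbf m_x(t):\ |x|\le\Lambda\ell,\ -T\le t\le0\Big).$$

Let $u(\ell)$ be the supremum of $v_\phi(\ell,\Lambda\ell^2)$ over $1$-Lipschitz functions $\phi$ supported in $[-1,1]$.

The scaling relations of Ref. [3] give inter-replica density fluctuations the dimension $(3-z)/2$. A fixed point with exponent $z$ therefore corresponds to a variance $v_\phi$ that saturates at $\ell^{z-2}$ after a time $\ell^z$. We take this behavior as the definition of the dynamical exponent. From now on,

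$$z=1\quad(n=1),\qquad z=3/2\quad(n\ge2).$$

### C. Results

**Theorem 1 (dichotomy).** There are $u_*>0$ and $\ell_*<\infty$, depending only on $n$ and $\Lambda$, such that for every $k\ge1$ and $\gamma>0$ exactly one of the following holds.

* **Diffusive phase.** $u(\ell)\ge u_*$ for all $\ell\ge\ell_*$.
* **Ordered phase.** For every nonzero $\phi\in C_c^\infty(-1,1)$ and $0<\delta<1/2$, as $\ell\to\infty$,

$$v_\phi(\ell,T)=\ell^{z-2+o(1)}\quad\text{for }T\ge\ell^{z+\delta},\qquad v_\phi(\ell,T)\ge\ell^{z-2+\delta-o(1)}\quad\text{for }T\le\ell^{z-\delta}.$$

Which phase occurs does not depend on $\Lambda$.

The first alternative excludes every exponent below $2$. So $1$ is the only possible exponent below $2$ when $n=1$, and $3/2$ is the only one when $n\ge2$.

**Theorem 2 (existence).** There are finite $\gamma_0(n)$ and $k_0(n)$ such that the system is ordered

(a) for every $k\geq1$ if $\gamma>\gamma_0(n)$;

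(b) for every $\gamma>0$ if $k\ge k_0(n)$.

**Theorem 3 (symmetry breaking).** Suppose the system is ordered. Let $\rho'$ be a conditionally independent copy of $\rho(0)$ given the whole record up to time $0$. Fix $\phi\in C_c^\infty(-1,1)$, and let $q_j(x)$ and $q_j'(x)$ be the charges of $\rho(0)$ and $\rho'$ at scale $2^j$, centered at $x$. There are constants $c,C>0$ and a single random $g\in O(n)$ such that

$$\mathbb E\,|q'_j(x)-g\,q_j(x)|^2\le C2^{-cj}\qquad\text{for all }x\in\mathbb Z,\ j\ge0 .$$

The two replicas thus agree, after one global rotation, along the entire line.

## III. Fluctuations hidden from the observer

### A. Physical picture

The exponents have a simple heuristic origin. Rotate $\rho$ by an angle of order one that varies over a length $\ell$ and is switched on over a time $T$. The record does not change. However, the rotated history violates the continuity equation. Repairing the spatial twist costs an action of about $T/\ell$, and moving the charge to its new position costs $\ell^2/T$. The sum is smallest at $T=\ell^{3/2}$, where it is $\ell^{1/2}$. The conditional variance should therefore be $\ell^{-1/2}$.

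For $n=1$ there are no small rotations. One must change $\rho^2$ itself, at a cost $T$, and the balance is at $T=\ell$.

The following bound makes this argument rigorous in both phases.

**Proposition 4.** For all $n,k,\gamma$ and nonzero $\phi\in C_c^\infty(-1,1)$, there is $c>0$ such that, for large $\ell$ and all $T>0$,

$$v_\phi(\ell,T)\ge \frac{c}{1+\ell^{2-2z}\min(T,\ell^z)\log\ell}.$$

### B. Integration by parts

We use a Bogoliubov-type inequality. Put $t_0=-T$, and make an infinitesimal variation on $[t_0,0]$:

$$\delta\rho(t_0)=V,\qquad d\,\delta B=\theta J\,dB+U\,dt,\qquad d\,\delta W=-\sqrt\gamma\,(\delta\rho^{\mathsf T}\rho+\rho^{\mathsf T}\delta\rho)\,dt .$$

Here $J$ generates rotations of the first two components, and $J=0$ if $n=1$. The vector field $V$ and the angles $\theta_x(t)$ are polynomials in finitely many entries of $\rho(t_0)$. The drift $U$ is adapted. The density responds according to

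$$d\,\delta\rho=\Delta\delta\rho\,dt+\sqrt2\,\nabla^*(\theta J\,dB+U\,dt), \tag{3}$$

and the record is unchanged.

Given $\rho(t_0)$, rotating the increments of $B$ preserves their law. Gaussian integration by parts therefore gives $\mathbb E\,\delta\Psi=\mathbb E\,\Psi\mathcal D$ for smooth functionals $\Psi$, with

$$\mathbb E\mathcal D^2=\mathbb E(\operatorname{div}V)^2+\mathbb E\int_{t_0}^0\Big(\|U\|^2+\gamma\|\delta\rho^{\mathsf T}\rho+\rho^{\mathsf T}\delta\rho\|^2\Big)dt. \tag{4}$$

The divergence is taken with respect to the Gaussian measure.

Take $\Psi=F-G$, where $F=|q_\ell(\phi,0)|^2$ and $G$ is a bounded smooth function of finitely many increments of the record. Such functions are dense and have $\delta G=0$. By Cauchy–Schwarz,

$$v_\phi\ge(\mathbb E\,\delta F)^2/\mathbb E\mathcal D^2. \tag{5}$$

We use two time profiles $\chi$.

* The *static* profile $\chi=1$ is used for records of duration $T\le\ell^z$.
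* The *ramp* $\chi=1+t/T$ is used with $T=\ell^z$. It has $V=0$, so Eq. (5) then holds for a record of any duration.

In both cases $T\ll\ell^2$. By Eq. (2), charges at scale $\ell$ change by $o(1)$ between $t_0$ and $0$.

### C. Discrete symmetry

Let $n=1$. Put $h=\ell^{3/2}\nabla[\phi(\cdot/\ell)]$, $f=\nabla^*h$ and $\Xi=q_\ell(\phi,t_0)$. Vary the first flavor by $\delta\rho=\chi\,\Xi f$. Equation (3) holds with $\sqrt2U=\Xi(\dot\chi h+\chi\nabla f)$.

We have $\|h\|\lesssim\ell$, $\|f\|\lesssim1$ and $\|\nabla f\|\lesssim1/\ell$. Hence $\mathbb E\mathcal D^2\lesssim1+T$ in the static case, and $\mathbb E\mathcal D^2\lesssim\ell^2/T+T$ for the ramp. Also $\mathbb E\,\delta F\to2\int\phi^2\int(\phi')^2>0$. This proves Proposition 4 for $n=1$.

### D. Continuous symmetry

Let $n\ge2$. Only the first two rows of $\rho$ are varied, and we keep only those rows below.

Choose nonzero smooth functions $\vartheta_1,\dots,\vartheta_{2k+1}$ with disjoint supports inside an open interval where $\phi$ is strictly monotone. Then $\phi$, the $\vartheta_j$ and the $\phi\vartheta_j$ are linearly independent.

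In the static case put $\vartheta=\vartheta_1$. For the ramp we must not change the total charge, so we put $\vartheta=\sum_ja_j\vartheta_j$. Here the $a_j$ are the signed maximal minors of the $2k\times(2k+1)$ matrix with columns $\ell^{-1/2}\sum_x\vartheta_j(x/\ell)\rho_x(t_0)$. This choice gives

$$\sum_x\vartheta(x/\ell)\rho_x(t_0)=0. \tag{6}$$

In both cases set

$$\Xi=q_\ell(\phi,t_0)\cdot Jq_\ell(\phi\vartheta,t_0),\qquad\theta_x(t)=\chi(t)\,\Xi\,\vartheta(x/\ell).$$

The variable $\Xi$ converges to a nonzero polynomial in nondegenerate Gaussian variables. So $\mathbb E\Xi^2$ has a positive limit.

By Eq. (1),

$$d(\theta\rho)=\Delta(\theta\rho)\,dt+\sqrt2\,\nabla^*(\theta\,dB)+r\,dt+d\mathcal M,$$

where

$$r=\dot\theta\rho+\theta\Delta\rho-\Delta(\theta\rho),\qquad d\mathcal M_x=\sqrt2\,(\theta_x-\theta_{x-1})\,dB_{x-1}.$$

Let $x_*=\lceil\ell\rceil$ and $\bar r=\sum_xr_x$. Write $r=\nabla^*w+\bar r\,\delta_{x_*}$, where $w_x=-\sum_{y\le x}r_y$ for $x<x_*$ and $w_x=0$ otherwise.

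The partial sums of $\theta\Delta\rho-\Delta(\theta\rho)$ are those of $(\Delta\theta)\rho$, up to boundary terms of order $1/\ell$. The partial sums of $\dot\theta\rho$ have $L^2$ norm $O(\sqrt\ell/T)$. By Eqs. (2) and (6), its total sum has norm $O((T\ell)^{-1/2})$. Therefore

$$\mathbb E\|w\|^2\lesssim\ell^{-1}+\mathbf 1_{\rm ramp}\,\ell^2/T^2,\qquad\mathbb E|\bar r|^2\lesssim(T\ell)^{-1}.$$

The remaining sources are absorbed by a field $\nu$ that relaxes ballistically. With $|\nabla|=\sqrt{-\Delta}$, let

$$d\nu=(\Delta-|\nabla|)\nu\,dt+\bar r\,\delta_{x_*}dt+d\mathcal M,\qquad\nu(t_0)=0 .$$

Then $\delta\rho=J(\theta\rho-\nu)$ solves Eq. (3) with $\sqrt2U=J(w+\nabla|\nabla|^{-1}\nu)$. The operator $\nabla|\nabla|^{-1}$ is an isometry.

Fourier transformation gives $\|e^{t(\Delta-|\nabla|)}\delta_x\|^2\le C/(1+t)$. Consequently

$$\mathbb E\|\nu(t)\|^2\lesssim T\sup\mathbb E|\bar r|^2+\ell^{-1}\log(2+T)\lesssim\ell^{-1}\log\ell .$$

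Since $J$ is antisymmetric, the term $\theta J\rho$ drops out of $\delta\rho^{\mathsf T}\rho+\rho^{\mathsf T}\delta\rho$. By hypercontractivity, the last integrand in Eq. (4) has mean $O(\gamma\,\mathbb E\|\nu\|^2)$.

In the static case $V$ is $\Xi$ times a field that preserves the Gaussian measure. Its divergence is, up to sign, the derivative of $\Xi$ along that field, which is bounded in $L^2$. Altogether,

$$\mathbb E\mathcal D^2\lesssim1+(T/\ell)\log\ell+\mathbf 1_{\rm ramp}\,\ell^2/T .$$

Finally, $\mathbb E\,\delta F=2\,\mathbb E\Xi^2+o(1)$. Equation (5) completes the proof of Proposition 4. ∎

## IV. Renormalizing the observer

We now show that modest accuracy at one scale yields nearly optimal accuracy at a larger one.

**Proposition 5.** For every $\delta>0$ there is an integer $K$ with the following property. For every $\kappa>0$ there is $N_0=N_0(n,\Lambda,\delta,\kappa)$ such that, if

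$$N\ge N_0,\qquad\ell_0\ge N^\kappa,\qquad u(\ell_0)\le N^{-\kappa},$$

then every $\phi$ supported in $[-3/2,3/2]$ with $\|\phi\|_{C^K}\le1$ satisfies

$$v_\phi(N\ell_0,N^{z+\delta}\ell_0^2)\le N^{z-2+\delta}.$$

The estimator achieving this bound uses only sites with $|x|\le2N\ell_0$.

The idea is to join $M$ local reconstructions in space and then average over $M^2$ units of time. Errors in position average down by a factor $M^{-1}$. Errors in orientation accumulate along the chain and average down only by $M^{-1/2}$. The difficulty is that the errors depend nonlinearly on a field with long-range correlations. Symmetry will remove all the dangerous correlations except one, which we cancel by a deterministic rescaling.

### A. Sums of local errors

We may assume $\delta\le1/2$ and $\kappa\le\delta/4$. Put

$$\eta=\delta/4,\qquad K=\lceil20/\eta\rceil,\qquad\mu=\lceil\log^2N\rceil .$$

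Write $Z\prec a$ if $\|Z\|_p\le C_{p,\epsilon}N^\epsilon a$ for all $p<\infty$ and $\epsilon>0$. The constants never depend on $\gamma$, $k$ or $\ell_0$. This relation is stable under products and under maxima of $N^C$ variables. An event is *overwhelming* if its complement has probability $O(N^{-p})$ for every $p$.

A *box of size* $r$ consists of $r$ consecutive sites and a time interval of length $r^2$. Distances between boxes are measured in the metric $|x|+|t|^{1/2}$. A functional is *local* in a box if it depends only on $\rho$ and $dW$ there. For such an $F$, let

$$c_j(F)=r^{-j/2}\big|\partial_y^j\,\mathbb EF(\rho+y)\big|_{y=0},\qquad j=1,2,$$

where $y\in\mathbb R^{n\times k}$ is a constant shift and $|\cdot|$ is the Euclidean norm.

**Lemma 6.** Let $\mathcal Q$ be a finite family of boxes of size $r$ and mutual distance at most $Lr$, with $L\geq2$. Suppose that any box of size $r$ meets at most $d_0$ of them. If $F_Q$ is local in $Q$ and $p\ge2$, then $c_j(F_Q)\le C\|F_Q\|_2$ and

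$$\Big\|\sum_Q(F_Q-\mathbb EF_Q)\Big\|_p\le C_p\sqrt{d_0|\mathcal Q|}\,\max_Q\Big(\sqrt{\log L}\,\|F_Q\|_p+Lc_1(F_Q)+Lc_2(F_Q)\Big).$$

The constants do not depend on $k$ or $r$.

The proof is in Appendix A.

The model is invariant under $(\rho,W)\mapsto(g\rho\sigma,\sigma W\sigma)$, for $g\in O(n)$ and $\sigma$ a diagonal matrix of signs. Call $F$ a *vector* if it transforms as $F\mapsto\sigma_1gF$. Call it a *twist* if it is an antisymmetric matrix that transforms as $F\mapsto gFg^{\mathsf T}$.

For a vector, symmetry gives

$$\mathbb EF(\rho+y)=\mathsf r(F)\,y^1+O(|y|^3),$$

where $y^1$ is the first column of $y$. We call the scalar $\mathsf r(F)$ the *response* of $F$.

For a twist, $\mathbb EF(\rho+y)=O(|y|^3)$. Indeed, suppose $y$ has at most one nonzero column. Then this mean commutes with every reflection fixing that column. Being antisymmetric, it annihilates a hyperplane, and so it vanishes. The flavor signs remove the quadratic terms that involve two different columns.

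Lemma 6 now has the following consequences when $F_Q\prec f$, $d_0\prec1$ and $L\le N^C$.

* **(S1)** For twists, and for vectors with zero response, $\sum_QF_Q\prec f|\mathcal Q|^{1/2}$.
* **(S2)** For arbitrary vectors, $\sum_QF_Q\prec Lf|\mathcal Q|^{1/2}$ and $\mathsf r(F_Q)\prec r^{1/2}f$.

Enlarging the boxes by a factor $\prec1$ does not affect these bounds.

We also need a discrete form of Young's estimate [17]. Divide time into *cells* of length $\tau$. A *run* $I$ is a set of consecutive cells, and $|I|$ is its duration. Write $\int_Ie=\tau\sum_{i\in I}e_i$.

**Lemma 7.** Let $I$ contain at most $N^C$ cells. Suppose $\int_{I'}e\prec a|I'|^{1/2}$ for all runs $I'\subset I$. Suppose also that $V_i\prec b$ and $V_i-V_j\prec b(\tau|i-j|/|I|)^{1/2}$. Then $\int_IeV\prec ab|I|^{1/2}$.

*Proof.* Bisect $I$ repeatedly, freezing $V$ at the first cell of each piece. The first approximation is $\prec ab|I|^{1/2}$. Generation $j$ contributes $O(2^j)$ corrections, each $\prec a(2^{-j}|I|)^{1/2}\,b\,2^{-j/2}$. There are $O(\log N)$ generations. ∎

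### B. Block charges and their alignment

Choose $\psi\in C_c^\infty(\mathbb R)$ such that $\sum_{X\in\mathbb Z}P(X)\psi(y-X)=P(y)$ for every polynomial $P$ of degree less than $K$. Such a function is obtained by gluing local Lagrange interpolants with a smooth, translation-invariant partition of unity. Taylor's theorem gives

$$\phi(y/M)=\sum_X\phi(X/M)\psi(y-X)+O(M^{-K})\qquad\text{if }\|\phi\|_{C^K}\le C. \tag{7}$$

At an integer scale $R$ we measure time in units of $R^2$. Let $b_{X,i}$ be the average of $q_R(\psi(\cdot-X),t)$ over cell $i$. It is a vector with response $R^{1/2}$.

Our induction hypothesis refers to a fixed initial scale $R_1\le R$.

**Property $\mathsf P(R,\tau,\alpha)$.** There are symmetric estimators $\hat G_{XY,i}$, for $|X-Y|\le\mu$, whose errors $E_{XY,i}=\hat G_{XY,i}-b_{X,i}\cdot b_{Y,i}$ satisfy

$$\int_IE_{XY}\prec\alpha|I|^{1/2}\qquad\text{for all runs with }|I|\le1. \tag{8}$$

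The estimators are covariant under translations of blocks and cells, and invariant under flavor signs. Each uses the record only within distance $\prec R$ of the site $RX$, during cell $i$ and the preceding time $R_1^2$ in the original units.

Throughout, $\alpha$ and $\tau$ lie between $N^{-C}$ and $N^{-c}$, and $R\ge N^c$.

To pass to a larger scale we align neighboring blocks. Suppress the cell index.

1. Choose $\hat a_{X,X},\dots,\hat a_{X,X+\mu}\in\mathbb R^n$ whose Gram matrix is a best positive semidefinite approximation, of rank at most $n$, to the corresponding block of $\hat G$.
2. Let $U_X\in O(n)$ be a polar factor of $\sum_{Y=X+1}^{X+\mu}\hat a_{X,Y}\hat a_{X+1,Y}^{\mathsf T}$.
3. Starting from a block $X_0$ to the left, put

$$\hat b_X=U_{X_0}\cdots U_{X-1}\hat a_{X,X},\qquad\hat\beta(\phi)=M^{-1/2}\sum_X\phi(X/M)\hat b_X .$$

All choices are made by fixed measurable rules. Inner products of the $\hat\beta$ do not depend on $X_0$.

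Call $X$ *regular* if

$$S_X:=\sum_{Y=X+1}^{X+\mu}b_Yb_Y^{\mathsf T}\ge c_*\mu\quad\text{and}\quad|b_Y|\le\mu\ \text{ for }X\le Y\le X+\mu+1 .$$

The Gaussian sequence $(b_Y)$ has variances bounded below and a covariance matrix of bounded norm. For a small constant $c_*$, the Hanson–Wright inequality [18] shows that regularity fails with probability at most $Ce^{-c\mu}$. Regularity is therefore overwhelming. The same holds for instantaneous block charges.

**Lemma 8.** Consider a chain of $\prec M$ regular blocks, with $\max|E_{XY}|\le\varepsilon\le N^{-c}/M$. Up to a common orthogonal transformation,

$$\hat b_X=b_X+\zeta_X+\sum_{Y=X_0}^{X-1}\omega_Yb_X+O_\prec(M^2\varepsilon^2).$$

Here $\zeta_X\in\mathbb R^n$ and the antisymmetric matrix $\omega_X$ are linear in the entries of $E$ within distance $\mu+1$ of $X$. Their coefficients are $O(n)$-equivariant functions of the nearby $b_Y$. On the regular set these coefficients are bounded and Lipschitz, with constants $\mu^C$.

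The proof is in Appendix B. We set $\zeta_X=\omega_X=0$ when $X$ is not regular. Under property $\mathsf P$, $\zeta_X$ is then a local vector and $\omega_X$ is a local twist. For $n=1$ we have $\omega_X=0$.

### C. Coarse-graining in time

**Lemma 9.** If $\mathsf P(R,\tau,\alpha)$ holds and $\tau'\le1$ is a multiple of $\tau$, then $\mathsf P(R,\tau',\alpha+\tau'^{3/2})$ holds.

*Proof.* Denote the average over a new cell by a bar, and put $d_{X,i}=b_{X,i}-\bar b_X$. Then

$$\overline{b_X\cdot b_Y}=\bar b_X\cdot\bar b_Y+\overline{d_X\cdot d_Y}.$$

Use the estimator $\overline{\hat G_{XY}}-\mathbb E\,\overline{d_X\cdot d_Y}$. Its error is $\overline{E_{XY}}$ plus a centered quadratic term.

Within one new cell, the covariances of the $d$ are $O(\tau')$, by Eq. (2). Between different new cells they are averages of second differences of the covariance of the block charges. That covariance has bounded second derivative on each side of zero time separation, so these covariances are $O(\tau'^2)$.

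By Wick's theorem, the integral of the quadratic term over $I$ has variance at most $C(\tau'^3|I|+\tau'^4|I|^2)$. Hypercontractivity completes the proof. ∎

### D. Coarse-graining in space

**Lemma 10.** Assume $\mathsf P(R,\tau,\alpha)$ with $\tau\asymp\alpha^{1-\eta}$, and let $\alpha^{-\eta/10}\le M\le\alpha^{-\eta/4}$. Let $\phi$ and $\tilde\phi$ have bounded $C^K$ norms, and supports of bounded diameter at distance $\prec1$. Let $\beta_i$ and $\tilde\beta_i$ be the cell averages of $q_{MR}(\phi)$ and $q_{MR}(\tilde\phi)$.

There is a deterministic $c_M\prec\alpha$, independent of $\phi$ and $\tilde\phi$, such that $\Gamma_i=(1-2c_M)\,\hat\beta_i(\phi)\cdot\hat\beta_i(\tilde\phi)$ satisfies

$$\int_I(\Gamma-\beta\cdot\tilde\beta)\prec\alpha M^{z-1}|I|^{1/2}\qquad\text{for }|I|\le M^2. \tag{9}$$

*Proof.* **Step 1: linearization.** Equation (8) for a single cell gives $E\prec\varepsilon:=\alpha/\sqrt\tau$. Note that $\varepsilon^2\asymp\alpha^{1+\eta}$. By Eq. (7), we may replace $\beta$ by $M^{-1/2}\sum_X\phi(X/M)b_X$, with an error $\prec M^{-K}\le\alpha^2$.

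Place $X_0$ at distance $3M$ to the left of both supports. Lemma 8 gives, up to a common rotation,

$$\hat\beta=\beta+\mathcal E+O_\prec(M^{5/2}\varepsilon^2),\qquad\mathcal E=M^{-1/2}\sum_X\phi(X/M)\Big(\zeta_X+\sum_{Y=X_0}^{X-1}\omega_Yb_X\Big).$$

The exceptional event contributes negligibly, because $|\hat b_X|=|\hat a_{X,X}|\prec1$ without any conditioning. Since $\mathcal E\prec M^{3/2}\varepsilon$, any $c_M\prec\alpha$ gives

$$\Gamma-\beta\cdot\tilde\beta=(\mathcal E-c_M\beta)\cdot\tilde\beta+\beta\cdot(\tilde{\mathcal E}-c_M\tilde\beta)+O_\prec(M^3\varepsilon^2).$$

The remainder is $\prec\alpha/M$, so its integral is $\prec\alpha|I|^{1/2}$. The increments of $\beta$ and $\tilde\beta$ over a time $t$ are $\prec t^{1/2}/M$. By Lemma 7, it suffices to prove

$$\int_I(\mathcal E-c_M\beta)\prec\alpha M^{z-1}|I|^{1/2}. \tag{10}$$

**Step 2: local errors.** The coefficients in Lemma 8 have increments $\prec t^{1/2}$ over a time $t$. Lemma 7 and Eq. (8) give

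$$\int_I\zeta_X\prec\alpha|I|^{1/2},\qquad\int_I\omega_X\prec\alpha|I|^{1/2}\qquad(|I|\le1).$$

Let $c^{(0)}=R^{-1/2}\mathsf r(\zeta_{X,i})$, which does not depend on $X$ or $i$. Applying (S2) to a run of duration about $1$ shows that $c^{(0)}\prec\alpha$.

The vector $\zeta_X-c^{(0)}b_X$ has zero response. Cut $I$ into runs of duration about $\min(|I|,1)$ and apply (S1). This gives

$$M^{-1/2}\sum_X\phi(X/M)\int_I(\zeta_X-c^{(0)}b_X)\prec\alpha|I|^{1/2}. \tag{11}$$

For $n=1$ this is Eq. (10). From now on let $n\ge2$.

**Step 3: twists on one scale.** For any interval $\mathcal J$ of $\prec M$ blocks, (S1) gives

$$\sum_{Y\in\mathcal J}\int_I\omega_Y\prec\alpha(|\mathcal J||I|)^{1/2}. \tag{12}$$

Let $1\le s\le M$. Call a weight $w(X,Y)$ *smooth at scale $s$* if it vanishes unless $|X-Y|\prec s$ and

$$|\nabla_X^j\nabla_Y^{j'}w|\le Cs^{-j-j'}\qquad\text{for }j,j'\in\{0,1\}.$$

We claim that for such a weight, and for $|\mathcal J|\prec s$ and $|I|\le s^2$,

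$$\sum_{Y\in\mathcal J}\int_I\omega_Y\sum_Xw(X,Y)b_X\prec\alpha s|I|^{1/2}. \tag{13}$$

Indeed, put $V_Y=\sum_Xw(X,Y)b_X$. By Eq. (2) and $\sum_X\psi(\cdot-X)=1$, we have $V_Y\prec s^{1/2}$, with increments $\prec s^{-1/2}t^{1/2}$ over a time $t$. The same bounds hold for $s\nabla_YV_Y$. Sum by parts in $Y$, and then apply Lemma 7 and Eq. (12). This gives Eq. (13).

**Step 4: summing the scales.** Use a smooth dyadic partition of unity

$$\mathbf 1_{\{j\ge1\}}=\sum_{s=1,2,4,\dots;\ s\le M}\chi_s(j)+\chi_\infty(j).$$

Here $\chi_s$ is supported in $[s/2,2s]$ and varies on scale $s$, while $\chi_\infty$ varies on scale $M$. Insert this partition, with $j=X-Y$, into the twist term of $\mathcal E$.

By Eq. (13) with $s=M$, the term containing $\chi_\infty$ contributes $\prec\alpha M^{1/2}|I|^{1/2}$ to $\int_I\mathcal E$.

For the other terms the restriction $Y\ge X_0$ is automatic. Write

$$\omega_Y\sum_X\chi_s(X-Y)\phi(X/M)b_X=\phi(Y/M)\,g_{s,Y}+h_{s,Y},\qquad g_{s,Y}=\omega_Y\sum_X\chi_s(X-Y)b_X .$$

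The weight defining $h_{s,Y}$ is $s/M$ times a weight that is smooth at scale $s$.

Let $c^{(s)}=R^{-1/2}\mathsf r(g_{s,Y,i})$, which does not depend on $Y$ or $i$. Sum $g_{s,Y}$ over $s$ blocks and integrate over a duration of about $s^2$. The result is local in a box of size $\prec sR$, and it is $\prec\alpha s^2$ by Eq. (13). Then (S2) gives $s^3R^{1/2}c^{(s)}\prec(sR)^{1/2}\alpha s^2$, so

$$c^{(s)}\prec\alpha s^{-1/2}.$$

Now cut the region of summation into pieces of $s$ blocks and duration about $I_s=\min(|I|,s^2)$. There are $\prec(M/s)|I|/I_s$ pieces, and their diameter corresponds to $L\prec M/s$. On each piece:

* the integrated sum of $\phi(Y/M)(g_{s,Y}-c^{(s)}b_Y)$ has zero response and is $\prec\alpha sI_s^{1/2}$;
* the integrated sum of $h_{s,Y}$ is $\prec(s/M)\,\alpha sI_s^{1/2}$.

Apply (S1) to the first family and (S2) to the second. The factor $L$ cancels the factor $s/M$, and we obtain

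$$M^{-1/2}\sum_Y\int_I\Big[\phi(Y/M)(g_{s,Y}-c^{(s)}b_Y)+h_{s,Y}\Big]\prec\alpha s^{1/2}|I|^{1/2}.$$

Sum over $s\le M$ and add Eq. (11). This proves Eq. (10), with $c_M=c^{(0)}+\sum_sc^{(s)}$. ∎

Express Eq. (9) in the time unit $(MR)^2$. It becomes Eq. (8), with cell length $\tau/M^2$ and

$$\alpha'=\alpha M^{z-2}. \tag{14}$$

For integer $M$, take $\phi$ and $\tilde\phi$ to be translates of $\psi$. This yields $\mathsf P(MR,\tau/M^2,\alpha')$.

Since $\tau/M^2\lesssim\alpha'^{1-\eta}$ and $\frac32(1-\eta)>1$, Lemma 9 then yields $\mathsf P(MR,\tau',\alpha')$ with $\tau'\asymp\alpha'^{1-\eta}$. The step can therefore be repeated.

### E. Starting and iterating the flow

*Proof of Proposition 5.* The hypothesis controls only a second moment. We first improve it by taking a median.

Let $R_0=\lfloor\ell_0/(C\mu)\rfloor$, with $C$ large. By polarization and the bound on $u(\ell_0)$, conditional expectations estimate the instantaneous products $b_X\cdot b_Y$ at scale $R_0$, for $|X-Y|\le\mu$, with $L^2$ error $\prec N^{-\kappa/2}$. These estimators are invariant under flavor signs and local in boxes of size $\prec R_0$.

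Call a pair (block, time) *bad* if one of its errors exceeds $N^{-\kappa/4}$. This has probability $\prec N^{-\kappa/2}$.

Put $M=\lceil N^{\kappa/100}\rceil$. Consider a chain of $\prec M$ blocks at $\lceil M^{3/2}\rceil$ consecutive integer times, in units of $R_0^2$. By Lemma 6, the number of bad pairs is

$$\prec M^{5/2}N^{-\kappa/2}+M^{5/4}(1+MN^{-\kappa/4})\prec M^{5/4}.$$

With overwhelming probability, at least two thirds of the times therefore have no bad block.

At those times, Lemma 8 and Eq. (7) estimate the products of block charges at scale $R_1=MR_0$ with error $\prec M^{3/2}N^{-\kappa/4}+M^{-K}$. Over the whole time interval these products change by $\prec M^{-1/4}$. The median of the estimates thus has error $\prec M^{-1/4}$ at the last time. It uses a record of duration at most $R_1^2$.

Evaluate this estimator at the right endpoints of cells of length $1/M$. We obtain $\mathsf P(R_1,1/M,\alpha_1)$ with $\alpha_1=M^{-1/4}$. Lemma 9 brings the cell length to $\asymp\alpha_1^{1-\eta}$.

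Let $\ell=N\ell_0$. As long as $\ell/R_j>\alpha_j^{-\eta/4}$, apply Eq. (14) with the ratio $\lceil\alpha_j^{-\eta/10}\rceil$ to obtain $R_{j+1}$ and $\alpha_{j+1}$. The number of steps is bounded independently of $N$, since each ratio is at least $N^c$.

When the iteration stops,

$$\alpha_j^{-\eta/4}\ge\ell/R_j\ge\tfrac12\alpha_{j-1}^{-3\eta/20}\ge\alpha_j^{-\eta/10}.$$

So we may apply Lemma 10 once more, with ratio $\ell/R_j$ and $\tilde\phi=\phi$. In the time unit $\ell^2$, the final errors obey Eq. (8) with

$$\alpha_f=\alpha_1(\ell/R_1)^{z-2}\le2N^{z-2+\kappa/100}.$$

Average $\Gamma$ over a run ending at time $0$, of duration $|I|\asymp\alpha_f^{1-\eta}$. The result estimates $|q_\ell(\phi,0)|^2$ with error

$$\prec\alpha_f|I|^{-1/2}+|I|^{1/2}\prec\alpha_f^{(1-\eta)/2}.$$

For large $N$, the mean square error is at most $N^{z-2+\delta}$. The record used has duration at most $C\alpha_f^{1-\eta}\ell^2+R_1^2\le N^{z+\delta}\ell_0^2$. It extends only a distance $\prec R_j\le\ell N^{-c}$ beyond $[-3\ell/2,3\ell/2]$. ∎

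## V. The ordered phase

### A. Proof of the dichotomy

Apply Proposition 5 with $\delta=1/4$, and put $\kappa=1/(40K)$. This is allowed because $K$ does not depend on $\kappa$.

Mollifying a $1$-Lipschitz test function at scale $\lambda$ changes $\sqrt{v_\phi}$ by $O(\lambda)$. The mollified function has $C^K$ norm $O(\lambda^{-K})$. Take $\lambda=N^{-1/(32K)}$. For $N$ at least some $N_*(n,\Lambda)$, the hypotheses of Proposition 5 then imply

$$u(N\ell_0)\le C\big(\lambda^2+\lambda^{-4K}N^{-1/4}\big)\le N^{-2\kappa}.$$

Thus the same hypotheses hold for the pair $(N^2,N\ell_0)$.

Set $u_*=N_*^{-\kappa}$ and $\ell_*=N_*^\kappa$. Suppose the diffusive alternative fails, so that $u(\ell_0)<u_*$ for some $\ell_0\ge\ell_*$. By induction,

$$u(\ell_j)\le N_j^{-\kappa},\qquad N_j=N_*^{2^j},\qquad\ell_j=\ell_0N_j/N_* .$$

Fix a small $\delta>0$. For large $\ell$, choose $j$ with $N_j\le\ell^\delta<N_j^2$, and put $N=\ell/\ell_j$. Then $c\ell^{1-\delta}\le N\le\ell$. Proposition 5 applies at the scale $\ell_j$, with $\kappa\delta/2$ in place of $\kappa$. It gives

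$$v_\phi(\ell,C\ell^{z+2\delta})\le C_\phi\,\ell^{z-2+2\delta}.$$

The variance decreases with $T$, and $\delta$ is arbitrary. Together with Proposition 4, this proves the ordered alternative.

Conversely, the ordered alternative implies $u(\ell)\to0$, by compactness of the class of Lipschitz test functions. The two alternatives therefore exclude each other. The estimators use only $|x|\le2\ell$, so the phase does not depend on $\Lambda$. This proves Theorem 1. ∎

In the next two subsections we take $\Lambda=2$. It suffices to find one $\ell\ge\ell_*$ with $u(\ell)<u_*$.

### B. Strong monitoring

Fix $\ell=\ell_*$, and use only the entry $\mathbf m^{11}$ of the record. Let $G_{xy}=\rho^1_x\cdot\rho_y^1$. For $x\le y$, Eq. (1) gives the quadratic covariation

$$d\langle G_{xy},G_{y+1,y+1}\rangle=-4(1+\mathbf 1_{x=y})\,G_{x,y+1}\,dt .$$

By induction on $y-x$, the exact paths of the $G_{xx}$ in the observation window determine every $G_{xy}(0)$ in that window.

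Each of these finitely many variables can therefore be approximated in $L^2$ by a bounded continuous function of finitely many time integrals of the $G_{xx}$. The increments of $\gamma^{-1/2}\mathbf m^{11}$ converge to those integrals as $\gamma\to\infty$. Hence $u(\ell_*)\to0$, uniformly in $k$. This proves Theorem 2(a). ∎

### C. Weak monitoring with many flavors

Here the other flavors act as independent probes of the first. Fix a small $\epsilon>0$, and put $I_1=[-\epsilon\ell^2,0]$ and $I_2=[-3\epsilon\ell^2,-2\epsilon\ell^2]$.

Let $\phi$ be $1$-Lipschitz and supported in $[-1,1]$, and let $\bar q_j$ be the average of $q_\ell(\phi,t)$ over $I_j$. By Eq. (2), $\bar q_1\cdot\bar q_2$ differs from $|q_\ell(\phi,0)|^2$ by $O(\sqrt\epsilon)$ in $L^2$.

For $a=2,\dots,k$, define

$$\Theta_a=\frac1\gamma\sum_{x,y}\int_{I_1}\int_{I_2}\frac{\phi(x/\ell)\,\phi(y/\ell)}{\epsilon^2\ell^5\,p_{t-t'}(x-y)}\;d\mathbf m_y^{1a}(t')\,d\mathbf m_x^{1a}(t).$$

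Given $\rho^1$, these variables are independent and identically distributed, with mean $\bar q_1\cdot\bar q_2$.

For large $\ell$, the local central limit theorem bounds the kernel by $C_\epsilon\ell^{-4}$. All Wick contractions of the record are nonnegative, so in $\mathbb E\Theta_a^2$ we may replace the kernel by this bound. Moreover,

$$\mathbb E\Big(\gamma^{-1/2}\sum_{|x|\le\ell}\int_{I_j}d\mathbf m_x^{1a}\Big)^2\le C(\ell^4+\ell^3/\gamma),$$

because $\sum_xp_t(x)^2\le Ct^{-1/2}$. By hypercontractivity, $\mathbb E\Theta_a^2\le C_\epsilon$ for large $\ell\ge1/\gamma$.

Averaging over $a$ gives

$$u(\ell)\le C\epsilon+C_\epsilon/(k-1),$$

with constants independent of $\gamma$ and $k$. Since $u_*$ does not depend on $k$, we may choose first $\epsilon$ and then $k_0$ to make this smaller than $u_*$. This proves Theorem 2(b). ∎

### D. Long-range order

We may assume $\phi\neq0$. Complete it to $n$ linearly independent functions in $C_c^\infty(-1,1)$. Let $A_j(x)$ be the $n\times n$ matrix of their charges at scale $2^j$, centered at $x$. Let $A_j'(x)$ be the same matrix for $\rho'$.

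By Theorem 1 and polarization, the Gram matrices of $(A_j,A_{j+1})$ and $(A'_j,A'_{j+1})$ differ by $O(2^{-j/8})$ in $L^2$.

Any two families of vectors in $\mathbb R^n$ with Gram matrices $G$ and $G'$ can be matched by an orthogonal map, with total squared error at most

$$\operatorname{tr}(\sqrt G-\sqrt{G'})^2\le\operatorname{tr}|G-G'| .$$

The second bound is the Powers–Størmer inequality [19]. Let $g_j(x)$ be such a map for our two families.

Both $g_j(x)$ and $g_{j+1}(x)$ approximately map $A_{j+1}(x)$ to $A'_{j+1}(x)$. For large $j$, the least singular value of this nondegenerate Gaussian matrix is below $\lambda$ with probability $O(\lambda)$. It follows that

$$\mathbb E\|g_j(x)-g_{j+1}(x)\|\le C2^{-cj}$$

uniformly in $x$. The maps therefore converge to some $g(x)\in O(n)$. The bound of Theorem 3 holds with $g(x)$ in place of $g$, by Hölder's inequality.

For fixed $x$, both $A_j(x)-A_j(0)$ and $A'_j(x)-A'_j(0)$ tend to zero in $L^2$. Hence $(g(x)-g(0))A_j(0)\to0$ in probability. The same singular value bound forces $g(x)=g(0)$. This proves Theorem 3. ∎

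## VI. Discussion

In linear fluctuating hydrodynamics in one dimension, with the dynamical exponent defined as in Sec. II, monitoring the invariant products of the charges allows only one exponent below $2$ for each $n$. The mean-field value $3/2$ of Ref. [3] is exact in the ordered phase of vector charges. In our proof it arises from the twist errors, which are absent for $U(1)\rtimes\mathbb Z_2$. For that symmetry, the proposed range $1<z<2$ is excluded.

Our theorems concern real-valued densities. They do not apply to the three-state lattice gas simulated in Ref. [3], although they suggest that the exponent measured there reflects a crossover.

The observer can always add noise to the record, so the ordered phase persists as $\gamma$ increases. There is thus a finite threshold $\gamma_c(n,k)$, and it vanishes for $k\ge k_0(n)$. We have not shown that $\gamma_c>0$ for any $n$ and $k$. We expect that it is positive for a single flavor with many components. The main remaining problems are to prove this and to decide the case $n=k=1$. Theorem 1 offers one route to the latter: order at a given $\gamma$ can always be certified in a finite window.

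## Appendix A: Sums of local Gaussian functionals

We prove Lemma 6. The idea is to separate the constant mode of each box, which carries the long-range correlations, from the other modes, which are almost orthogonal.

**Constant modes.** Consider first one scalar entry of $\rho$. Let $H$ be the closed span in $L^2$ of the variables $\rho_x(t)$, and let $H_Q$ be the closed span of those in $Q$. For $e\in H$, write $e(x,t)=\mathbb E[e\,\rho_x(t)]$.

The spectral density of $\rho$ is $2\lambda/(\Omega^2+\lambda^2)$, where $\lambda$ is the symbol of $-\Delta$ and $\Omega$ is the frequency. By Plancherel's theorem, if $e(\cdot)=\nabla g$, then

$$\|e\|^2=\mathcal A(g):=\tfrac12\sum_x\int\big[(\partial_tg)^2+(\Delta g)^2\big]dt .$$

Every compactly supported $g$ that is Lipschitz in time arises in this way. Conversely, every finite linear combination $e$ of the $\rho_x(t)$ has such a primitive $g$, not necessarily of compact support.

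Let $(x_Q,t_Q)$ be the lower left corner of $Q$. Cut off the function $r^{-1/2}(x-x_Q)$ smoothly on a concentric box $Q^*$ of size $5r$. The result has $\mathcal A\le C$. Consequently the functional

$$\lambda_Q\Big(\sum_ja_j\rho_{x_j}(t_j)\Big)=r^{-1/2}\sum_ja_j$$

extends to $H_Q$, with norm at most $C$.

Put $h_Q=r^{-1/2}\sum_{x=x_Q}^{x_Q+r-1}\rho_x(t_Q)$. Then $\|h_Q\|=\lambda_Q(h_Q)=1$. The bound $p_t(x)\le C/(1+|x|+\sqrt t)$ gives

$$|\langle h_Q,h_{Q'}\rangle|\le\frac C{1+\operatorname{dist}(Q,Q')/r}. \tag{A1}$$

**The other modes.** We claim that if $e_Q\in H_Q$ and $\lambda_Q(e_Q)=0$, then

$$\Big\|\sum_Qe_Q\Big\|^2\le Cd_0\sum_Q\|e_Q\|^2. \tag{A2}$$

Take a finite linear combination $e$, with $e(\cdot)=\nabla g$. Let $\mathcal A_Q$ be the part of $\mathcal A(g)$ in $Q^*$. There is a time-independent affine function $l(x)$ such that

$$\sum_x\int_{Q^*}\big[r^{-4}(g-l)^2+r^{-2}(\nabla(g-l))^2\big]dt\le C\mathcal A_Q .$$

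To see this, project $g$ onto affine functions of $x$ at each time. The Poincaré inequality in space bounds the remainder in terms of $\Delta g$. The Poincaré inequality in time bounds the variation of the projection in terms of $\partial_tg$.

Cutting off $g-l$ produces an element $\tilde e\in H$ with $\|\tilde e\|^2\le C\mathcal A_Q$, such that $e(\cdot)-\tilde e(\cdot)$ is constant on $Q$. Since $\lambda_Q(e_Q)=0$, we have $\langle e_Q,e\rangle=\langle e_Q,\tilde e\rangle$. Now sum over $Q$ and use $\sum_Q\mathcal A_Q\le Cd_0\|e\|^2$. Equation (A2) follows by Cauchy–Schwarz and duality.

**Tensors.** Let $\mathcal H_Q$ be the Gaussian space of all entries of $\rho$ and $dW$ in $Q$. Define $\Pi_Q$ as $e\mapsto\lambda_Q(e)h_Q$ on each entry of $\rho$, and as zero on the measurement noise. These maps are uniformly bounded. Equation (A2) holds on the ranges of $1-\Pi_Q$, and it persists after tensoring with any Hilbert space $\mathcal K$.

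For $f_Q\in\mathcal H_Q^{\otimes j}\otimes\mathcal K$ with $j\le3$, expand

$$1=\Pi_Q^{\otimes j}+\sum_{i=1}^j\Pi_Q^{\otimes(i-1)}\otimes(1-\Pi_Q)\otimes1 .$$

Use Eq. (A1) for the first term and Eq. (A2) for the others. This gives

$$\Big\|\sum_Qf_Q\Big\|^2\le Cd_0\sum_Q\Big(\|f_Q\|^2+\sigma_j\|\Pi_Q^{\otimes j}f_Q\|^2\Big),\qquad\sigma_j=\sum_{1\le d\le L}d^{2-j}. \tag{A3}$$

Here we used that $O(d_0d^2)$ boxes lie at distance $dr+O(r)$ from a given one. Note that $\sigma_1,\sigma_2\le CL^2$ and $\sigma_3\le C\log L$.

**The first two chaoses.** Let $f_Q$ be the kernel of $F_Q$ in the $j$th Wiener chaos, for $j=1,2$. The Cameron–Martin formula gives

$$j!\,\|\Pi_Q^{\otimes j}f_Q\|=c_j(F_Q).$$

In particular $c_j(F_Q)\le C\|F_Q\|_2$. Equation (A3) and hypercontractivity bound these two parts of the sum as required.

**The remainder.** We follow the method of Ref. [15]. Let $F_Q^{\ge3}$ be the part of $F_Q$ in chaoses of order at least three. Let $D$, $\boldsymbol\delta$ and $\mathcal N$ be the Malliavin derivative, the divergence and the number operator. Then

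$$F_Q^{\ge3}=\boldsymbol\delta^3w_Q,\qquad w_Q=D^3[\mathcal N(\mathcal N-1)(\mathcal N-2)]^{-1}F_Q^{\ge3},$$

and $w_Q$ takes values in $\mathcal H_Q^{\otimes3}$. Meyer's inequalities and multiplier theorem [16, Secs. 1.4 and 1.5] give

$$\|\boldsymbol\delta^3w\|_p\le C_p\sum_{i=0}^3\|D^iw\|_p,\qquad\|D^iw_Q\|_p\le C_p\|F_Q\|_p\quad(i\le3),$$

with constants independent of the Gaussian space.

Take $w=\sum_Qw_Q$. Apply Eq. (A3) with $j=3$ pointwise to the $D^iw_Q$, and then use the triangle inequality in $L^{p/2}$. We obtain

$$\Big\|\sum_QF_Q^{\ge3}\Big\|_p\le C_p\big(d_0|\mathcal Q|\log L\big)^{1/2}\max_Q\|F_Q\|_p .$$

This proves Lemma 6. ∎

## Appendix B: Linearizing the alignment

We prove Lemma 8. Let $A_X=(b_X,\dots,b_{X+\mu})$, and let $P_X=A_X^{\mathsf T}(A_XA_X^{\mathsf T})^{-1}A_X$. In this paragraph $E$ denotes the corresponding block of the error matrix. Regularity separates the $n$ nonzero eigenvalues of $A_X^{\mathsf T}A_X$ from zero. First-order perturbation theory then shows that the best rank-$n$ approximation to $A_X^{\mathsf T}A_X+E$ is

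$$A_X^{\mathsf T}A_X+P_XE+EP_X-P_XEP_X+O(\mu^C\varepsilon^2).$$

To the same accuracy, this equals $(A_X+Z_X)^{\mathsf T}(A_X+Z_X)$, where

$$Z_X=(A_XA_X^{\mathsf T})^{-1}A_XE\,(1-P_X/2).$$

Label the columns of $Z_X$ by $Y=X,\dots,X+\mu$. After an orthogonal change of frame in each window,

$$\hat a_{X,Y}=b_Y+Z_{X,Y}+O(\mu^C\varepsilon^2).$$

These changes of frame cancel in the product defining $\hat b_X$, except for the first one.

The matrix whose polar factor is $U_X$ now equals $S_X+T_X+O(\mu^C\varepsilon^2)$, with

$$T_X=\sum_{Y=X+1}^{X+\mu}\big(Z_{X,Y}b_Y^{\mathsf T}+b_YZ_{X+1,Y}^{\mathsf T}\big).$$

Since $S_X\ge c_*\mu$, it follows that $U_X=1+\omega_X+O(\mu^C\varepsilon^2)$, where $\omega_X$ is the unique solution of

$$S_X\omega_X+\omega_XS_X=T_X-T_X^{\mathsf T}.$$

Put $\zeta_X=Z_{X,X}$. Multiplying the $\prec M$ factors gives the expansion in Lemma 8.

The formulas are equivariant and linear in $E$. They involve only polynomials in the $b_Y$ and inverses of operators bounded below by $c_*\mu$. The resolvent identity gives the stated Lipschitz bounds. ∎
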